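# Unlabeled Clusters Can Destroy Posterior Consistency of Semi-Supervised Regression on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian semi-supervised regression (SSR) on a graph of weakly coupled clusters is known to be consistent when every cluster contains a label. We determine what happens when some clusters contain none. The posterior can become falsely certain on those clusters, its mean can diverge, and consistency can fail even on the clusters that are labeled. Let $\epsilon$ be the coupling strength, and let $\delta^2$ be the label noise variance plus the within-cluster prior variance. We prove that stability, retained uncertainty, bounded error and consistency on labeled clusters have sharp thresholds at $\delta^2=\epsilon,\epsilon^2,\epsilon^3,\epsilon^4$ respectively. The main tool is a transport law: for generic couplings, every minor of the low-frequency eigenvector matrix vanishes to an order equal to the cost of optimally assigning vertices to clusters. The law gives the exact order of the posterior variance at each vertex without a label, and a combinatorial criterion for contraction there.

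## 1. Introduction

Graph-based SSR extends a few observed labels to a whole dataset, using a Gaussian prior built from a graph Laplacian. Bertozzi, Hosseini, Li, Miller and Stuart [1] proved that the posterior contracts around the truth as the label noise and the coupling between clusters tend to zero. They assume that a label is observed in each cluster. This cannot be checked without knowing the clusters, and it fails whenever a small group of points has been missed.

On a disconnected graph the assumption can be dropped harmlessly. The posterior factorizes over the clusters: it equals the prior where there are no labels and contracts elsewhere. We ask whether this persists once the clusters are weakly coupled, and show that in general it does not. We first discuss earlier work, then state the problem and the results.

### 1.1. Relevant Literature

The regression approach to semi-supervised learning goes back to Zhu, Ghahramani and Lafferty [3], and the perturbation of perfectly clustered graphs to Ng, Jordan and Weiss [4]. The closest results to ours are those of [1] and of Hoffmann, Hosseini, Ren and Stuart [2], who treat probit and one-hot classifiers. Both require a label in every cluster. We take the model and the error functional from [1]. The large data theory [5, 6] concerns a different limit. Active learning methods come with guarantees that unlabeled clusters will be queried [7, 8]; our subject is the posterior before that happens.

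The problem is also related to the sampling of bandlimited graph signals, which has a Gaussian interpretation [9]. Shomorony and Avestimehr [10] conjectured that, for generic weights on a connected graph, any $K$ vertices determine a combination of the first $K$ eigenvectors. They noted that very weak edges make this criterion fragile, and Theorem 3.5 quantifies the fragility exactly. It is known that extra samples can increase the error of noisy least squares reconstruction [11]. The inconsistency found here is a bias, and it occurs with exact labels. It resembles the divergence of increasingly flat kernel interpolants at degenerate nodes [12].

For matrices whose entries have independent generic leading coefficients, orders of eigenvalues and singular values are given by assignment problems [13, 14]. We borrow from that theory the scaling by dual potentials, and apply it as a conjugation in the manner of Combes and Thomas [15]. The entries of a spectral projection cannot be chosen independently, so the new step is to rule out cancellation in its minors.

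### 1.2. Problem Setup

The vertex set $Z=\{1,\dots,N\}$ is partitioned into clusters $Z_1,\dots,Z_K$, joined by weights of size $O(\epsilon)$. Let $L_\epsilon$ be the graph Laplacian. Labels are observed on a set $Z'$ of $J\ge1$ vertices, and $H\in\mathbb R^{J\times N}$ is the restriction to $Z'$. A cluster is *labeled* if it meets $Z'$, and *unlabeled* otherwise.

In [1] the unknown has one row per class, and the rows are independent under both prior and posterior. It therefore suffices to treat one row. The data and the prior are
$$
y=Hu^\dagger+\gamma\eta,\quad \eta\sim\mathcal N(0,I),\qquad \mu_0=\mathcal N(0,C),\quad C=\tau^{2\alpha}(L_\epsilon+\tau^2I)^{-\alpha}.
$$
The ground truth $u^\dagger$ lies in $\mathcal U_0$, the unit ball of $\ker L_0$. This kernel is spanned by weighted cluster indicators. With $\mu^y$ the posterior, define
$$
\mathcal I_v=\mathbb E_{y|u^\dagger}\mathbb E_{\mu^y}|u_v-u^\dagger_v|^2,\qquad \mathcal I=\sum_{v\in Z}\mathcal I_v .
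$$
Thus $\mathcal I$ is the contraction functional of [1].

**Problem 1.1.** Suppose some clusters are unlabeled. As $(\epsilon,\tau,\gamma)\to0$, does the posterior remain uncertain on them, and does $\mathcal I_v\to0$ on the others?

### 1.3. Main Contributions

We work in the range $\epsilon\le\tau^2$, where the prior resolves all $K$ clusters. The consistency theorems of [1, 2] also require $\epsilon\lesssim\tau^2$. The answer depends on $\gamma$ and $\tau$ through
$$
\delta^2:=\gamma^2+\tau^{2\alpha}.
$$

**Main Theorem.** *Fix $\alpha>0$ and let $(\epsilon,\tau,\gamma)\to0$ along a sequence with $\epsilon\le\tau^2$. Each property below holds for every weakly connected graph, every $Z'$ and every $u^\dagger\in\mathcal U_0$ if and only if the sequence satisfies the stated condition.*

| | Property | Condition |
|---|---|---|
| (a) | The linear map from labels to posterior mean stays bounded | $\delta^2\gtrsim\epsilon$ |
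| (b) | Posterior variances on unlabeled clusters stay away from zero | $\delta^2\gtrsim\epsilon^2$ |
| (c) | $\mathcal I$ stays bounded | $\delta^2\gtrsim\epsilon^3$ |
| (d) | $\mathcal I_v\to0$ throughout every labeled cluster | $\delta^2/\epsilon^4\to\infty$ |

*All four conditions are already necessary on a chain of five clusters with generic couplings.*

The mechanism is as follows. A cluster $n$ weak links away leaves a trace of size $\epsilon^n$ at the labels, and the posterior reads this trace once $\delta\lesssim\epsilon^n$. The truth differs from the low-frequency eigenspace by $O(\epsilon)$. The posterior attributes that discrepancy to the distant cluster and gives it amplitude $\epsilon^{1-n}$. After crossing one more weak link, this causes an error $\epsilon^{2-n}$ in another labeled cluster.

The theorem has several consequences.

- The smallest attainable order of $\delta^2$ is $\epsilon^\alpha$. Hence (a), (b), (c), (d) hold for all admissible sequences exactly when $\alpha\le1$, $\alpha\le2$, $\alpha\le3$, $\alpha<4$ respectively.
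- For $\alpha\ge1$, the scaling $\tau^{2\alpha}\asymp\epsilon$ recommended in [1] has all four properties. It is the smallest $\tau$ for which (a) holds at every noise level.
- The choice $\tau^{2\alpha}=\gamma^2$ is suggested in [1] for disconnected graphs. When all clusters are labeled and $\epsilon=o(\tau^2)$, the general bound of [1] shows that it is consistent. With unlabeled clusters, it loses property (d) once $\gamma\lesssim\epsilon^2$.

We also obtain results for individual graphs. Theorem 3.1 gives the stability constant and the worst-case order of $\mathcal I$ on any weakly connected graph. Theorems 3.5 and 3.6 compute the relevant exponents on generic graphs by optimal transport.

Section 2 fixes the model and Section 3 contains the analysis. Section 4 gives an eight-vertex path on which two additional correct labels cause a confident misclassification. We conclude in Section 5, and prove the lemmata in Appendix A.

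## 2. Bayesian Formulation Of SSR

We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\|\cdot\|$ for the operator norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the graph family, on $Z'$ and on $\alpha$. They are uniform over
$$
0<\epsilon<\epsilon_0,\qquad \epsilon\le\tau^2\le1,\qquad 0<\gamma\le1,
$$
with $\epsilon_0$ sufficiently small. Symmetric matrices are compared as quadratic forms. Vectors on a cluster are extended by zero, and $c(v)$ is the index of the cluster containing $v$.

### 2.1. The Prior

We use the weakly connected graphs of [1, 2].

**Assumption 2.1.** The weight matrix is $W_\epsilon=W_0+\sum_{h\ge1}\epsilon^hW^{(h)}$, with symmetric, uniformly bounded coefficients. Its entries are nonnegative for small $\epsilon\geq0$. The connected components of $W_0$ are $Z_1,\dots,Z_K$. With $D_\epsilon$ the degree matrix and $p\in\mathbb R$ fixed,
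$$
L_\epsilon=D_\epsilon^{-p}(D_\epsilon-W_\epsilon)D_\epsilon^{-p},
$$
where $D_0$ is invertible if $p\ne0$.

This assumption is in force throughout. Write $L_0=\operatorname{diag}(\widetilde L_1,\dots,\widetilde L_K)$. The kernel of $\widetilde L_k$ is spanned by the unit vector $\chi_k\propto D_0^p\mathbf 1_{Z_k}$, which is positive on $Z_k$. Put $E=[\chi_1,\dots,\chi_K]$.

By Weyl's inequality, $K$ eigenvalues of $L_\epsilon$ are $O(\epsilon)$ and the others are of order one. The projection onto the first $K$ eigenvectors is
$$
P_\epsilon=\frac1{2\pi \mathrm i}\oint(z-L_\epsilon)^{-1}\,dz, \tag{2.1}
$$
where the contour is a small fixed circle about zero. Hence $P_\epsilon$ is analytic in $\epsilon$, and $P_0=EE^T$. The columns of
$$
V:=P_\epsilon E
$$
form a basis of $\operatorname{ran}P_\epsilon$ with $V^TV=I+O(\epsilon)$. Since $\epsilon\le\tau^2\le1$, we have
$$
\|P_\epsilon-P_0\|\lesssim\epsilon,\qquad P_\epsilon C\asymp P_\epsilon\asymp VV^T,\qquad (I-P_\epsilon)C\asymp\tau^{2\alpha}(I-P_\epsilon). \tag{2.2}
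$$

Let $V_X$ consist of the rows of $V$ in $X\subset Z$, and let $V_{X,S}$ keep only the columns in $S$. Each minor of $V_{Z'}=HV$ is analytic in $\epsilon$. Let $R$ be the largest size of a minor that is not identically zero. For $r\le R$, let $\nu_r$ be the least order of vanishing of an $r\times r$ minor, and put $\nu_0=0$.

The product of the $r$ largest singular values of $HV$ is the norm of its $r$th exterior power, so it is $\asymp\epsilon^{\nu_r}$. The nonzero singular values therefore have orders
$$
\epsilon^{d_1},\dots,\epsilon^{d_R},\qquad d_r:=\nu_r-\nu_{r-1}.
$$
We call the integers $0=d_1\le\dots\le d_R$ the *sampling exponents*. The number of zero exponents is $\operatorname{rank}HE$, which is the number of labeled clusters.

### 2.2. The Posterior

Gaussian conditioning gives $\mu^y=\mathcal N(Ay,C^*)$, where
$$
\Sigma=HCH^T+\gamma^2I,\qquad A=CH^T\Sigma^{-1},\qquad C^*=C-AHC .
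$$
In particular $C^*_{vv}\le1$ and $\|HA\|\le1$. Put $a_v=A^Te_v$ and $r_v=e_v-H^Ta_v$. The posterior mean is the best linear predictor, so
$$
C^*_{vv}=\min_{a\in\mathbb R^J}\big\{\langle r,Cr\rangle+\gamma^2|a|^2:\ r=e_v-H^Ta\big\}, \tag{2.3}
$$
with the minimum attained at $a_v$. The bias–variance decomposition is
$$
\mathcal I_v=C^*_{vv}+\gamma^2|a_v|^2+\beta_v^2,\qquad \beta:=AHu^\dagger-u^\dagger,\qquad \beta_v=-\langle r_v,u^\dagger\rangle. \tag{2.4}
$$

## 3. Consistency With Unlabeled Clusters

Besides $\mathcal U_0$, we consider ground truths that follow the clusters to the same accuracy as the graph does:
$$
\mathcal U_\epsilon=\{u:\ |u|\le1,\ |(I-P_0)u|\le\epsilon\}\supset\mathcal U_0 .
$$
Subsections 3.1 and 3.2 estimate the worst case over $\mathcal U_\epsilon$. Subsection 3.3 gives lower bounds for a fixed ground truth in $\mathcal U_0$.

### 3.1. Arbitrary Weakly Connected Graphs

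**Theorem 3.1.** *Let $\Lambda=1+\|A\|$.*

1. *The stability constant satisfies*
$$\Lambda\asymp\max_{j\le R}\frac{\epsilon^{d_j}}{\epsilon^{2d_j}+\delta^2}.$$
2. *If $v$ lies in an unlabeled cluster, then $C^*_{vv}\gtrsim\min\{1,\delta^2/\epsilon^2\}$.*
3. *We have $\sup_{\mathcal U_\epsilon}\mathcal I\lesssim1+\epsilon^2\Lambda^2$. The reverse inequality holds if some cluster is unlabeled.*
4. *If $v$ lies in a labeled cluster, then $C^*_{vv}\lesssim\delta^2+\epsilon^2$ and*
$$
\sup_{\mathcal U_\epsilon}\mathcal I_v\lesssim\delta^2+\epsilon^2+\epsilon^4\Lambda^2\lesssim\delta^2+\epsilon^4/\delta^2 .
$$

#### 3.1.1. Proof of Theorem 3.1

We use two lemmata, proved in Appendix A.1.

**Lemma 3.2.** *For every $v$, $\sup_{\mathcal U_\epsilon}\mathcal I_v\asymp C^*_{vv}+\epsilon^2|r_v|^2$. If $v\notin Z'$, then*
$$
C^*_{vv}\asymp|P_\epsilon r_v|^2+\delta^2|r_v|^2\asymp\delta^2\,\frac{\mathcal D(Z'\cup\{v\})}{\mathcal D(Z')},\qquad \mathcal D(X):=\det(I+\delta^{-2}V_XV_X^T).
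$$

Split $C=C_1+C_2$ with $C_1=(1-\tau^{2\alpha}/2)P_\epsilon C$, and set $\Gamma=\delta^{-2}(HC_2H^T+\gamma^2I)$. Take a singular value decomposition
$$
\Gamma^{-1/2}HC_1^{1/2}=\sum_{j\le R}s_j\xi_j\zeta_j^T,\qquad s_1\ge\dots\ge s_R>0,\quad\zeta_j\in\operatorname{ran}P_\epsilon,
$$
and define, for $t\ge0$,
$$
A_t=C_1^{1/2}\sum_{j\le R}\frac{s_j}{s_j^2+t^2}\,\zeta_j\xi_j^T\,\Gamma^{-1/2}. \tag{3.1}
$$

**Lemma 3.3.** *We have $C_1\asymp P_\epsilon$, $\|C_2\|\lesssim\delta^2$, $\Gamma\asymp I$, $s_j\asymp\epsilon^{d_j}$ and $\|A-A_\delta\|\lesssim1$. If $R=K$, then $A_0HV=V$.*

By Lemma 3.3, $\Lambda\asymp1+\max_js_j/(s_j^2+\delta^2)$. This proves part 1, since $d_1=0$.

For part 2, let $k=c(v)$. As $H\chi_k=0$,
$$
\chi_k(v)=\langle r_v,\chi_k\rangle\lesssim|P_\epsilon r_v|+\epsilon|r_v|.
$$
The left side is a positive constant, so Lemma 3.2 gives the claim.

For part 3, sum the first estimate of Lemma 3.2 over $v$. The sum of the suprema and the supremum of the sum differ by at most a factor $N$, and
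$$
1+\sum_v|r_v|^2=1+\|I-AH\|_F^2\asymp\Lambda^2 .
$$
Hence $1+\sup_{\mathcal U_\epsilon}\mathcal I\asymp1+\epsilon^2\Lambda^2$. If $Z_k$ is unlabeled, then $u^\dagger=\chi_k$ gives $\mathcal I\ge|\beta|^2=1$.

For part 4, choose a label $i$ in the cluster $Z_k$ of $v$, and set
$$
\ell=e_v-\kappa e_i,\qquad \kappa=\chi_k(v)/\chi_k(i). \tag{3.2}
$$
Then $P_0\ell=0$, so $|P_\epsilon\ell|\lesssim\epsilon$. Taking $r=\ell$ in (2.3) gives $C^*_{vv}\lesssim\epsilon^2+\delta^2$. Since $A_\delta=P_\epsilon A_\delta$ and $|a_i|\le1$,
$$
|a_v|\le\kappa|a_i|+|A^T\ell|\lesssim1+\epsilon\Lambda .
$$
Lemma 3.2 now gives the first bound on $\mathcal I_v$. The second follows from $\Lambda\lesssim1/\delta$ and $2\epsilon^2\le\delta^2+\epsilon^4/\delta^2$. ∎

### 3.2. Generic Weakly Connected Graphs

**Assumption 3.4.** Every cluster has at least $K$ vertices. For $k\ne l$, the $(k,l)$ block of $W_\epsilon$ is
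$$
\epsilon^{h_{kl}}\Omega_{kl}+O(\epsilon^{h_{kl}+1}),\qquad h_{kl}=h_{lk}\in\{1,2,\dots,\infty\},
$$
where $h_{kl}=\infty$ denotes a zero block. The pairs with $h_{kl}<\infty$ form a connected graph on $\{1,\dots,K\}$.

Let $\rho$ be the shortest path metric on this cluster graph, with edge lengths $h_{kl}$. An *$r$-matching* pairs $r$ distinct vertices with $r$ distinct clusters. The pair $(i,k)$ costs $\rho(c(i),k)$.

For a set of vertices $X$ and a set of clusters $S$ with $|X|=|S|$, let $T(X,S)$ be the least cost of matching $X$ with $S$. Let $T_r(X)$ be the least cost of an $r$-matching whose vertices lie in $X$, with $T_0=0$.

**Theorem 3.5 (Transport law).** *Fix $W_0$, $p$ and $(h_{kl})$ as in Assumption 3.4. There is a nonzero polynomial in $\Omega=(\Omega_{kl})_{k<l}$ such that, whenever it does not vanish,*
$$
|\det V_{X,S}|\asymp\epsilon^{T(X,S)}\qquad\text{for all }X,S\text{ with }|X|=|S| .
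$$

We call such graphs *generic*. The condition holds on an open set of $\Omega$ of full measure. It places no restriction on the weights inside the clusters or on the higher order terms.

**Theorem 3.6.** *Suppose the graph is generic, and let $v\notin Z'$.*

1. *We have $R=\min\{J,K\}$, and $d_1+\dots+d_r=T_r(Z')$ for $r\le R$.*
2. *With $\mathcal Z(X)=\max_{0\le r\le\min\{|X|,K\}}\epsilon^{2T_r(X)}\delta^{-2r}$,*
$$
C^*_{vv}\asymp\delta^2\,\frac{\mathcal Z(Z'\cup\{v\})}{\mathcal Z(Z')} .
$$
3. *Let $J\ge K$ and $g(v)=T_K(Z')-T_K(Z'\cup\{v\})$. Then*
$$
C^*_{vv}\lesssim\delta^2\epsilon^{-2g(v)},\qquad \sup_{\mathcal U_\epsilon}\mathcal I_v\lesssim(\delta^2+\epsilon^2)\,\epsilon^{-2g(v)} .
$$
*Both estimates are two-sided when $\delta\lesssim\epsilon^{d_K}$.*

The number $T_K(Z')$ is the cost of supplying each cluster with a label of its own. In the regime $\delta\lesssim\epsilon^{d_K}$, part 3 says that the posterior contracts at $v$, uniformly over $\mathcal U_\epsilon$, *if and only if an extra label at $v$ would not lower this cost*.

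To illustrate part 2, put $J\ge K$ labels in $Z_1$ and none elsewhere. Then
$$
C^*_{vv}\asymp\min\{1,\ \delta^2\epsilon^{-2\rho(1,c(v))}\}.
$$
When $\delta^2\asymp\epsilon^\alpha$, the variance collapses on exactly the clusters at distance less than $\alpha/2$ from $Z_1$. Yet the law of the data does not depend on $u^\dagger$ outside $Z_1$.

#### 3.2.1. Proof of Theorem 3.5

There are finitely many pairs $(X,S)$, so it suffices to find a polynomial for each. Kantorovich–Rubinstein duality [16, Theorem 1.14], together with the integrality of the assignment problem, gives $f:\{1,\dots,K\}\to\mathbb R$ with
$$
|f(k)-f(l)|\le\rho(k,l),\qquad \sum_{i\in X}f(c(i))-\sum_{k\in S}f(k)=T(X,S). \tag{3.3}
$$
Call the arc $m\to l$ *tight* if $f(l)-f(m)=h_{lm}$. For $l\neq m$, the $(l,m)$ block of $L_\epsilon$ is $\epsilon^{h_{lm}}(\Theta_{lm}+O(\epsilon))$, where
$$
\Theta_{lm}=-\widetilde D_l^{-p}\Omega_{lm}\widetilde D_m^{-p}
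$$
and $\widetilde D_l$ is the $l$th block of $D_0$.

Let $\Delta=\operatorname{diag}(\epsilon^{f(c(v))})_{v\in Z}$. Conjugating by $\Delta$ multiplies the $(l,m)$ block by $\epsilon^{f(m)-f(l)}$. Since $f(l)-f(m)\le h_{lm}$,
$$
\Delta^{-1}L_\epsilon\Delta\longrightarrow\widehat L:=L_0+\widehat\Theta ,
$$
where $\widehat\Theta$ has the blocks $\Theta_{lm}$ for tight arcs $m\to l$ and is zero elsewhere.

When the clusters are ordered by $f$, the matrix $\widehat\Theta$ is strictly block triangular. So $\widehat L$ has the same characteristic polynomial as $L_0$. Let $\widehat P$ be given by (2.1) with $\widehat L$ in place of $L_\epsilon$. It has rank $K$, and $\Delta^{-1}P_\epsilon\Delta\to\widehat P$. Since
$$
(\Delta^{-1}P_\epsilon\Delta E)_{ik}=\epsilon^{f(k)-f(c(i))}V_{ik},
$$
equation (3.3) yields
$$
\epsilon^{-T(X,S)}\det V_{X,S}\longrightarrow\det(\widehat PE)_{X,S}.
$$

The limit is a polynomial in $\widehat\Theta$, because $(z-L_0)^{-1}\widehat\Theta$ is nilpotent and the resolvent series terminates. An arc and its reverse cannot both be tight. Therefore, as $\Omega$ ranges over all real blocks, the tight blocks range freely, and symmetry imposes no relation among them. The next lemma, proved in Appendix A.2, shows that the polynomial is nonzero and completes the proof.

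**Lemma 3.7.** *There is a real choice of the tight blocks for which $\det(\widehat PE)_{X,S}\ne0$.*

Its proof uses the following exchange property, which we also need in Subsection 3.3.

**Lemma 3.8.** *Let $r\le\min\{|X|,|S|\}$, and suppose at most $r$ clusters in $S$ meet $X$. Then some cheapest $r$-matching between $X$ and $S$ pairs each of these clusters with one of its own vertices.*

#### 3.2.2. Proof of Theorem 3.6

Part 1 follows from Theorem 3.5 and the definition of the exponents. By the Cauchy–Binet formula,
$$
\mathcal D(X)=\sum_{X'\subset X,\ |X'|=|S|}\delta^{-2|S|}(\det V_{X',S})^2\asymp\mathcal Z(X).
$$
Part 2 now follows from Lemma 3.2.

For part 3, the matrix $Q=V_{Z'}^TV_{Z'}$ is invertible. Cauchy–Binet gives
$$
1+V_vQ^{-1}V_v^T=\frac{\det(Q+V_v^TV_v)}{\det Q}\asymp\epsilon^{-2g(v)} .
$$
Moreover $\mathcal D(Z'\cup\{v\})/\mathcal D(Z')=1+V_v(Q+\delta^2I)^{-1}V_v^T$. Lemma 3.2 therefore yields
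$$
\delta^2|r_v|^2\lesssim C^*_{vv}\lesssim\delta^2\epsilon^{-2g(v)},
$$
and both upper bounds follow.

Now suppose $\delta\lesssim\epsilon^{d_K}$. Then $s_j/(s_j^2+\delta^2)\asymp1/s_j$ for every $j$. The $\xi_j$ are orthonormal and $\Gamma\asymp I$, so (3.1) gives $|A_\delta^Te_v|\asymp|A_0^Te_v|$.

By Lemma 3.3, $a=A_0^Te_v$ solves $V_{Z'}^Ta=V_v^T$. Every solution of this system has $|a|^2\ge V_vQ^{-1}V_v^T$. Hence
$$
|r_v|^2=1+|a_v|^2\asymp1+|A_\delta^Te_v|^2\gtrsim\epsilon^{-2g(v)},
$$
and Lemma 3.2 gives both lower bounds. ∎

### 3.3. Chains of Clusters

**Theorem 3.9.** *Let $n\ge2$ and $K=n+3$. Consider a generic graph with $\rho(k,l)=|k-l|$, whose clusters contain $1,\ n+1,\ 0,\dots,0,\ 1$ labels in that order. The sampling exponents are $0,0,0,1,2,\dots,n$.*

*Let $u^\dagger=\chi_1$, $v\in Z_K\setminus Z'$ and $\omega=\epsilon^{2n}/(\epsilon^{2n}+\delta^2)$. Then, for some $c_0>0$,*
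$$
|\beta_v|\ge c_0\,\epsilon^{2-n}\omega-O(\delta+\epsilon^{3-n}),\qquad 1+|\beta|\gtrsim\epsilon^{1-n}\omega .
$$

When $\delta\asymp\epsilon^n$, the bounds on $\mathcal I$ and $\mathcal I_v$ in Theorem 3.1 are thus attained by a single ground truth in $\mathcal U_0$. For $n\ge3$ the error then diverges on the labeled cluster $Z_K$.

#### 3.3.1. Proof of Theorem 3.9

The following lemma holds without genericity. It is proved in Appendix A.3.

**Lemma 3.10.** *Suppose $J=R=K$. Fix $u^\dagger\in\ker L_0$, and let $w\in\operatorname{ran}P_\epsilon$ be the unique solution of $Hw=Hu^\dagger$. Put $\omega_j=s_j^2/(s_j^2+\delta^2)$. For each $v$ in a labeled cluster there are numbers $b_j=O(\epsilon+\epsilon^{2-d_j})$ such that*
$$
w_v-u_v^\dagger=\sum_jb_j,\qquad \beta_v=\sum_j\omega_jb_j+O(\delta+\epsilon),\qquad 1+|\beta|\gtrsim\max_j\frac{\omega_j|b_j|}{\epsilon}.
$$

In the chain, every spare label lies in $Z_2$, and the unlabeled clusters are at distances $1,\dots,n$ from it. Lemma 3.8 gives $T_{3+m}(Z')=1+\dots+m$ for $0\le m\le n$. This determines the exponents.

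Let $i$ be the label in $Z_1$, and let $Z''=(Z'\setminus\{i\})\cup\{v\}$. On a line, $K$ vertices with cluster counts $m_1,\dots,m_K$ have matching cost $\sum_{k<K}|m_1+\dots+m_k-k|$. Thus
$$
T_K(Z')=\tfrac12n(n+1),\qquad T_K(Z'')=2+\tfrac12n(n-1).
$$
The vector $Hu^\dagger$ is supported at $i$. Cramer's rule and Theorem 3.5 give
$$
|w_v|=\chi_1(i)\,\frac{|\det V_{Z''}|}{|\det V_{Z'}|}\asymp\epsilon^{2-n}.
$$

In Lemma 3.10 we have $u_v^\dagger=0$ and $b_j=O(\epsilon^{3-n})$ for $j<K$. Hence $|b_K|\asymp\epsilon^{2-n}$. Since $\omega_K\asymp\omega$, the last two assertions of the lemma prove the theorem. ∎

#### 3.3.2. Proof of the Main Theorem

The exponents are nonnegative integers, so Theorem 3.1(1) gives
$$
\Lambda\lesssim1+\epsilon/\delta^2,\qquad \epsilon\Lambda\lesssim1+\epsilon^3/\delta^2 .
$$
Together with parts 2–4 of that theorem, this proves that the four conditions are sufficient.

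For necessity, take $n=2$ in Theorem 3.9.

- (a) One exponent equals $1$, so $\Lambda\gtrsim\epsilon/(\epsilon^2+\delta^2)$.
- (b) For $v\in Z_3$, Lemma 3.8 gives $T_5(Z')=3$ and $T_5(Z'\cup\{v\})=2$. By Theorem 3.6(3), $C^*_{vv}\lesssim\delta^2/\epsilon^2$.
- (c) We have $1+\sqrt{\mathcal I}\ge1+|\beta|\gtrsim\epsilon^3/(\epsilon^4+\delta^2)$.
- (d) For $v\in Z_5\setminus Z'$, we have $\sqrt{\mathcal I_v}\ge c_0\epsilon^4/(\epsilon^4+\delta^2)-o(1)$.

In each case, if the condition fails, the estimate shows that the property fails along a subsequence. ∎

**Remark 3.11.** The proofs use only (2.2) and the fact that $C$ commutes with $P_\epsilon$. They apply equally to the spectrally truncated covariance $P_\epsilon C$, with $\tau^{2\alpha}$ replaced by zero in (2.2), in $C_1$ and in $\delta$. For that prior $\delta=\gamma$, so all four failures occur for every $\alpha>0$ once the noise is small enough.

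## 4. An Explicit Example

The failure also occurs on sparse graphs, where it can be computed by hand. Take $p=0$ and the weighted path
$$
\boxed1\overset{\epsilon}{\text{ --- }}\boxed2\overset{1}{\text{ --- }}\boxed3\overset{1}{\text{ --- }}\boxed4\overset{\epsilon}{\text{ --- }}5\overset{\epsilon}{\text{ --- }}6\overset{\epsilon}{\text{ --- }}\boxed7\overset{1}{\text{ --- }}8 ,
$$
with labels at the boxed vertices. The clusters are $\{1\},\{2,3,4\},\{5\},\{6\},\{7,8\}$. Vertex 1 belongs to the first class and all other vertices to the second. The two one-hot rows are therefore $e_1$ and $\mathbf 1-e_1$.

**Proposition 4.1.** *Let $\epsilon\to0$ with $\delta=o(\epsilon^2)$. The posterior of the two class scores at vertex 8 concentrates at $(3/2,-1/2)$, although the true scores are $(0,1)$. If the labels at vertices 3 and 4 are discarded, it concentrates at $(0,1)$.*

Vertex 8 is thus misclassified with posterior probability tending to one, although its only neighbor is correctly labeled. For any $\alpha>4$, the hypothesis is compatible with $\epsilon=o(\tau^2)$.

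*Proof.* Write $L=L_\epsilon$. If $w\in\operatorname{ran}P_\epsilon$, then $L^mw$ lies in the same space and has norm $O(\epsilon^m|w|)$. By (2.2), it is constant on each cluster up to $O(\epsilon^{m+1}|w|)$. Direct calculation gives
$$
(L^2w)_2=q_2,\qquad (L^2w)_3=\epsilon w_5+q_3,\qquad (L^2w)_4=-(\epsilon+3\epsilon^2)w_5+\epsilon^2w_6+q_4, \tag{4.1}
$$
where the $q_i$ are bounded linear functions of $Hw$. Hence
$$
\epsilon|w_5|+\epsilon^2|w_6|\lesssim|Hw|+\epsilon^3|w|,\qquad |w_8|\lesssim|Hw|+\epsilon|w| .
$$
It follows that $|w|\lesssim\epsilon^{-2}|Hw|$. So $J=R=K=5$ and every $d_j\le2$.

Now let $Hw=He_1$. Then $(q_2,q_3,q_4)=(-\epsilon-2\epsilon^2,\ \epsilon,\ 0)$. Equating the three expressions in (4.1) up to $O(\epsilon^3|w|)$ gives
$$
w_5=-2+O(\epsilon+\epsilon^2|w|),\qquad \epsilon w_6=-3+O(\epsilon+\epsilon^2|w|).
$$
In particular $|w|\lesssim1/\epsilon$. The values $(Lw)_7=-w_8-\epsilon w_6$ and $(Lw)_8=w_8$ then agree up to $O(\epsilon)$. Therefore $w_8=3/2+O(\epsilon)$.

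Since $\mathbf 1\in\operatorname{ran}P_\epsilon$, the interpolant of the second row is $\mathbf 1-w$. In Lemma 3.10 we have $b_j=O(1)$ and $\omega_j\to1$. So the expected posterior means at vertex 8 tend to $3/2$ and $-1/2$. Both variance terms in (2.4) tend to zero, since $\gamma^2|a_8|^2\le C^*_{88}\lesssim\delta^2+\epsilon^2$.

Without the labels at 3 and 4, there are three labels in three distinct clusters. All exponents are then zero, and Theorem 3.1(4) gives $\mathcal I_8\to0$. ∎

## 5. Conclusions

In a weakly connected graph, the effect of an unlabeled cluster is not confined to that cluster. Spare labels determine it through small eigenvector tails, and the resulting error can spread to labeled clusters. A floor on $\gamma^2+\tau^{2\alpha}$ prevents this, and the Main Theorem gives the floor that each guarantee needs. For example, $\delta\asymp\epsilon$ retains order-one variance on unlabeled clusters, keeps $\mathcal I$ bounded, and gives $\mathcal I_v\lesssim\epsilon^2$ on labeled clusters.

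As in [1], the number of vertices is fixed and the constants depend on the graph. Two questions remain open here. Sparse couplings need not be generic: Theorem 3.1 covers them, but we have no combinatorial formula for their exponents. Also, for $\epsilon^{d_K}\ll\delta\ll\epsilon$ we have the exact order of the variances and of the worst-case $\mathcal I$, but not of each worst-case $\mathcal I_v$.

## Appendix A. Proof of Lemmata

### A.1. Proofs of Lemmata 3.2 and 3.3

*Proof of Lemma 3.2.* For any $r\in\mathbb R^N$,
$$
\sup_{u\in\mathcal U_\epsilon}\langle r,u\rangle^2\asymp|P_0r|^2+\epsilon^2|r|^2\asymp|P_\epsilon r|^2+\epsilon^2|r|^2 .
$$
The lower bound in the first step comes from testing $u=P_0r/|P_0r|$ and $u=\epsilon r/|r|$. By (2.2) and (2.3), $|P_\epsilon r_v|^2+\gamma^2|a_v|^2\lesssim C^*_{vv}$. The first claim now follows from (2.4).

Let $v\notin Z'$ and $r=e_v-H^Ta$, so that $|r|^2=1+|a|^2$. Since $1\lesssim|P_\epsilon e_v|\le|P_\epsilon r|+|a|$ and $\gamma\le1$, we have $\gamma^2\lesssim|P_\epsilon r|^2+\gamma^2|a|^2$. Hence, uniformly in $a$,
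$$
\langle r,Cr\rangle+\gamma^2|a|^2\asymp|P_\epsilon r|^2+\delta^2|r|^2\asymp\langle r,(VV^T+\delta^2I)r\rangle .
$$
Taking $a=a_v$ gives the first equivalence for $C^*_{vv}$. For the second, minimize over $a$. The minimum of the last form is a Schur complement, equal to the ratio of the principal minors of $VV^T+\delta^2I$ on $Z'\cup\{v\}$ and on $Z'$. This ratio is $\delta^2\mathcal D(Z'\cup\{v\})/\mathcal D(Z')$. ∎

*Proof of Lemma 3.3.* By (2.2), $C_1\asymp P_\epsilon\asymp VV^T$ and $C_2\asymp\tau^{2\alpha}I$. As $HH^T=I$, we get $\Gamma\asymp I$. The min–max principle then gives $s_j\asymp\epsilon^{d_j}$. Moreover
$$
\Sigma=\Gamma^{1/2}\Big(\sum_js_j^2\xi_j\xi_j^T+\delta^2I\Big)\Gamma^{1/2}. \tag{A.1}
$$
Thus $A_\delta=C_1H^T\Sigma^{-1}$ and $A-A_\delta=C_2H^T\Sigma^{-1}$. The latter is bounded because $\|\Sigma^{-1}\|\lesssim\delta^{-2}$.

If $R=K$, then $\sum_j\zeta_j\zeta_j^T=P_\epsilon$, so $A_0HC_1^{1/2}=C_1^{1/2}$. Hence $A_0H$ is the identity on $\operatorname{ran}P_\epsilon$. ∎

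### A.2. Proofs of Lemmata 3.7 and 3.8

*Proof of Lemma 3.8.* Call a pair $(i,k)$ internal if $i\in Z_k$. Among the cheapest $r$-matchings, take one with the most internal pairs. Suppose $k\in S$ is in no internal pair, although some $i\in X\cap Z_k$ exists. Insert the pair $(i,k)$, and repair the matching as follows.

- If both $i$ and $k$ were matched, remove their pairs and match their former partners with each other. By the triangle inequality the cost does not increase.
- If exactly one was matched, remove its former pair.
- If neither was matched, remove a non-internal pair. One exists, because fewer than $r$ pairs were internal.

Each case gives a cheapest $r$-matching with more internal pairs, a contradiction. ∎

*Proof of Lemma 3.7.* We choose blocks that carry each $\chi_k$, $k\in S$, along a shortest path to its assigned vertex, with no interaction between the paths.

Take a cheapest matching $\{(i_k,k):k\in S\}$ as in Lemma 3.8. For each $k$, fix a shortest path $\pi_k$ from $k$ to $c(i_k)$ in the cluster graph. By (3.3), $f(c(i_k))-f(k)=\rho(k,c(i_k))$ for every $k$. Hence every arc of $\pi_k$ is tight.

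*Step 1: vectors along the paths.* Put $x_{kk}=\chi_k$. For $l\in\pi_k\setminus\{k\}$, choose $x_{lk}\in\mathbb R^{Z_l}$ orthogonal to $\chi_l$. Let $z_k=\sum_{l\in\pi_k}x_{lk}$. We claim that the choice can be made so that

1. for each $l$, the vectors $x_{lk}$ with $l\in\pi_k$ are linearly independent;
2. the matrix $(z_k(i))_{i\in X,k\in S}$ is invertible.

Each condition is the nonvanishing of a polynomial on the linear space of choices, so it suffices to satisfy them separately. Condition 1 can be satisfied because at most $K-1\le|Z_l|-1$ vectors are chosen in $\chi_l^\perp$.

For condition 2, set $x_{lk}=0$ at the interior clusters of $\pi_k$. Put $X_l=X\cap Z_l$ and $S_l=\{k\in S:i_k\in Z_l\}$, so that $|X_l|=|S_l|$. If $k\in S_l$ and $k\ne l$, then $X_k$ is empty by our choice of matching. The matrix is therefore block diagonal, with blocks indexed by $X_l\times S_l$. Consider a nonempty block.

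- If $l\in S$, then $l\in S_l$ and one column is $\chi_l|_{X_l}\neq0$. Take the other $x_{lk}$, $k\in S_l$, to be a basis of the vectors supported on $X_l$ and orthogonal to $\chi_l$. The block is then invertible.
- If $l\notin S$, then $|X_l|\le|S|\le K-1<|Z_l|$. Since $\chi_l$ is positive, restriction maps $\chi_l^\perp$ onto $\mathbb R^{X_l}$. The block can be made the identity.

This proves the claim. Fix vectors satisfying both conditions.

*Step 2: the blocks.* For each tight arc $m\to l$ and each $k$ with $m\in\pi_k$, define
$$
\Theta_{lm}x_{mk}=\begin{cases}-\widetilde L_lx_{lk}&\text{if $\pi_k$ uses the arc }m\to l,\\ 0&\text{otherwise.}\end{cases}
$$
Let $\Theta_{lm}$ vanish on the orthogonal complement of these vectors. The definition is consistent by condition 1. Together with $\widetilde L_k\chi_k=0$, it gives $\widehat Lz_k=0$. Hence $\widehat Pz_k=z_k$.

The range of $\Theta_{lm}$ is orthogonal to $\chi_l$. So $E^T\widehat L=0$, and consequently $E^T\widehat P=E^T$. Both $\widehat P$ and $E^T$ have rank $K$, so their kernels coincide. Since $E^T(z_k-\chi_k)=0$, we obtain $\widehat P\chi_k=z_k$. Thus $(\widehat PE)_{X,S}$ is the invertible matrix of condition 2. ∎

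### A.3. Proof of Lemma 3.10

Put $y_j=\langle\xi_j,\Gamma^{-1/2}Hu^\dagger\rangle$. By (2.2), $u^\dagger=C_1^{1/2}u'+O(\epsilon)$ for some $u'$ with $|u'|\lesssim1$. Hence $|y_j|\lesssim s_j+\epsilon$. Since $J=R$, the $\xi_j$ form a basis of $\mathbb R^J$, and (A.1) gives
$$
\delta^2|\Sigma^{-1}Hu^\dagger|\lesssim\max_j\frac{\delta^2(s_j+\epsilon)}{s_j^2+\delta^2}\lesssim\delta+\epsilon .
$$
Therefore both $(A-A_\delta)Hu^\dagger=C_2H^T\Sigma^{-1}Hu^\dagger$ and $H\beta=-\gamma^2\Sigma^{-1}Hu^\dagger$ are $O(\delta+\epsilon)$.

Take $\ell=e_v-\kappa e_i$ as in (3.2), and define
$$
b_j=\langle\ell,C_1^{1/2}\zeta_j\rangle\,\frac{y_j}{s_j}.
$$
As $|P_\epsilon\ell|\lesssim\epsilon$, we have $|b_j|\lesssim\epsilon|y_j|/s_j\lesssim\epsilon+\epsilon^{2-d_j}$.

By Lemma 3.3, $w=A_0Hu^\dagger$. Also $\langle\ell,u^\dagger\rangle=0$ and $w_i=u_i^\dagger$. Thus
$$
w_v-u_v^\dagger=\langle\ell,w\rangle=\sum_jb_j,\qquad 
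\beta_v=\langle\ell,AHu^\dagger\rangle+\kappa\beta_i=\sum_j\omega_jb_j+O(\delta+\epsilon).
$$
Finally, the $\zeta_j$ are orthonormal and $C_1\asymp P_\epsilon$. So for every $j$,
$$
1+|\beta|\gtrsim|A_\delta Hu^\dagger|\gtrsim\omega_j\frac{|y_j|}{s_j}\gtrsim\frac{\omega_j|b_j|}{\epsilon}.
$$
This proves the lemma. ∎
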